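# Learning Random Automata with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Random deterministic finite automata were recently shown to be learnable in polynomial time from uniformly random labeled words. We determine what happens when the labels are noisy. For $n$ states, words of length $L$, and adversarial noise of rate $\eta\in[n^{-1/2},1/4]$, we prove that the statistical query complexity of weak learning is $\exp(\tilde\Theta(\min\{L,\eta^2n\}))$. Corrupting a $\mathrm{polylog}(n)/\sqrt n$ fraction of the labels therefore defeats every efficient statistical query learner. At a constant rate and on long words, exhaustive search is optimal up to logarithmic factors in the exponent. Constant Massart noise is strictly easier, with complexity between $\exp(\tilde\Omega(n^{1/3}))$ and $\exp(\tilde O(n^{1/2}))$. The lower bounds come from SuffixMask, a noise that cancels the correlation between a label and the last letters of its word. To our knowledge, they are the first superpolynomial lower bounds for learning uniformly random automata from uniformly random words.

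## 1. Introduction

Deterministic Finite Automata (DFAs) are hard to learn in the worst case under cryptographic assumptions (Kearns & Valiant, 1994). Much of grammatical inference therefore studies random targets (Trakhtenbrot & Barzdin, 1973). In the most basic version, both the automaton and the example words are uniformly random. Fish & Reyzin (2017) posed this version as an open problem, noting that it had neither a nontrivial lower bound nor an algorithm faster than brute force. Cheng (2026) recently gave a polynomial-time algorithm.

Data, however, rarely agree with a small automaton on every example. In agnostic learning, an adversary may corrupt a small fraction of the labels. In the milder Massart model, it may corrupt each label with a small probability of its choice. The known lower bounds for automata do not decide either problem for random targets and uniform words. They rely on a specially designed input distribution (Angluin et al., 2010) or on specially designed automata (Giapitzakis et al., 2025).

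This leaves two questions: (i) Can random automata be learned agnostically much faster than by brute force? and (ii) How does the cost of learning depend on the noise rate? We study both in the Statistical Query (SQ) model. The answer to the first is no. For weak learning, we answer the second up to logarithmic factors in the exponent.

Two states of a random automaton that read the same random letters merge at a rate of about $1/n$ per letter. As a result, the last $k$ letters of a word bias its label by about $\sqrt{k/n}$. We show that this bias is all that an SQ learner of cost about $e^k$ can detect. An adversary with budget $\eta$ can cancel it up to $k\approx\eta^2n$.

Our contributions are as follows. (i) We **introduce SuffixMask**, a label noise with an adversarial variant and a Massart variant. (ii) We prove that **two typical automata mix jointly** when driven by the same random word, except with probability $\exp(-\tilde\Omega(n))$. (iii) We prove **matching lower and upper bounds for adversarial noise**. (iv) We show that **Massart noise is superpolynomially hard, yet strictly easier than adversarial noise**.

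## 2. Preliminaries

Fix an alphabet $\Sigma$ of size $A\ge2$. A target $D=(\delta,\theta)$ consists of a table $\delta:[n]\times\Sigma\to[n]$ and labels $\theta\in\{\pm1\}^n$, drawn independently and uniformly. The start state $q_0$ is fixed. We write $qw$ for the state reached from $q$ on the word $w$. The target function is $f(x)=\theta(q_0x)$, where $x$ is uniform on $\Sigma^L$. For functions of $x$, let $\langle\phi,\psi\rangle=\mathbb E[\phi(x)\psi(x)]$.

Let $M_w$ be the $0/1$ matrix of the map $q\mapsto qw$, and let $P=\mathbb E_\sigma M_\sigma$. Distributions are row vectors, and $\mathbf u$ is the uniform distribution on $[n]$. Let $J=\mathbf 1\mathbf u$. Expectations over words are uniform over words of the stated length. Throughout,
$$t=3\lceil5\log_An\rceil .$$

We take $n$ sufficiently large. Constants may depend on $A$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log n$. An event holds with high probability (w.h.p.) if its probability is $1-o(1)$, uniformly in $L$.

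### 2.1. Label Noise and Statistical Queries

A noisy label $y\in\{\pm1\}$ is specified by its regression function $\phi(x)=\mathbb E[y\mid x]\in[-1,1]$. The label of $x$ is flipped with probability $(1-f(x)\phi(x))/2$. The noise is *adversarial of rate $\eta$* if this probability is at most $\eta$ on average over $x$. It is *Massart of rate $\eta$* if the probability is at most $\eta$ for every $x$. We assume $n^{-1/2}\le\eta<1/2$.

An SQ learner (Kearns, 1998) submits functions $\psi(x,y)\in[-1,1]$, and an oracle returns $\mathbb E\psi(x,y)$ up to an additive tolerance. A learner has *cost $N$* if it makes at most $N$ queries, each of tolerance at least $1/N$. It knows $n,L,\eta$, and it may be adaptive, randomized and computationally unbounded. It outputs any function $h:\Sigma^L\to\{\pm1\}$, whose *advantage* is
$$\mathrm{adv}(h)=\mathbb E[y\,h(x)]=1-2\Pr(h(x)\ne y).$$
Weak learning asks for an advantage that is inverse polynomial in $n$.

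## 3. SuffixMask: Cancelling the Bias of Suffixes

We define two variants of the noise, Massart (M-SuffixMask) and adversarial (A-SuffixMask). Both subtract from $f$ what can be predicted from the end of the word. They differ in how they keep the result inside $[-1,1]$.

**Suffix bias.** Fix a block length $k$. For $jk\le L$, let $v_j$ be the last $jk$ letters of $x$, and define
$$g_j(x)=\mathbf uM_{v_j}\theta=\frac1n\sum_q\theta(qv_j).$$
We call $f-g_j$ a *residual*.

**M-SuffixMask.** Let $\bar g$ be $g_1$ clipped to $[-\eta,\eta]$, and set
$$\phi^{\mathrm M}=\frac{f-\bar g}{1+\eta}.\tag{1}$$
Then $\frac{1-\eta}{1+\eta}\le f\phi^{\mathrm M}\le1$, so this is Massart noise of rate $\eta$.

**A-SuffixMask.** Clipping leaves a detectable bias on the rare suffixes where $|g_1|>\eta$. To avoid this, we combine $m$ residuals, where $mk\le L$:
$$\phi^{\mathrm A}=\sum_{j=1}^mc_j\,(f-g_j),\qquad c_j=2^{-j}\prod_{i<j}(1-|g_i|).\tag{2}$$

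**A-SuffixMask properties.** The weight $c_j$ lies in $[0,2^{-j}]$ and depends only on the last $(j-1)k$ letters. The $j$-th block from the end thus remains uniform after we condition on $c_1,\dots,c_j$.

Since $c_j(1+|g_j|)=2c_j-2c_{j+1}$, we have
$$|\phi^{\mathrm A}|\le\sum_{j\le m}c_j(1+|g_j|)=1-2c_{m+1}\le1,$$
so (2) is a valid regression function. Likewise,
$$f\phi^{\mathrm A}\ge\sum_{j\le m}c_j(1-|g_j|)=1-2c_{m+1}-2\sum_{j\le m}c_j|g_j|.$$
The flip probability at $x$ is therefore at most
$$2^{-m-1}+\sum_{j\le m}2^{-j}|g_j(x)|.\tag{3}$$

## 4. Theoretical Analysis

We first show that the residuals of independent targets are nearly uncorrelated, and then treat the two noise models in turn. Full proofs are in Appendix A. Our starting point is a version of the correlation argument of Blum et al. (1994), which applies to any noise.

**Lemma 4.1 (From correlations to queries).** *Assign a regression function $\phi_D$ to each target. Let $\mathcal T$ be a set of targets of probability $1-o(1)$, and let $N\to\infty$. Suppose that independent targets $D,D'$ satisfy*
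$$\mathbb E\big[\mathbb 1\{D,D'\in\mathcal T\}\,|\langle\phi_D,\phi_{D'}\rangle|\big]\le N^{-8}.$$
*Then there is an oracle against which every learner of cost $N$ has advantage at most $1/N$ w.h.p.*

Two tables $\delta,\delta'$ that read the same random letters form a Markov chain on $[n]^2$, with transition matrix $P_\times=\mathbb E_\sigma[M_\sigma\otimes M'_\sigma]$. We say that they *mix jointly* if
$$|(\alpha-\alpha')P_\times^kh|\le\epsilon_k:=2n\,2^{-\lfloor k/t\rfloor}\tag{4}$$
for all $k\ge0$, all distributions $\alpha,\alpha'$ on $[n]^2$, and all $h:[n]^2\to[-1,1]$.

A single table has a defect, such as an absorbing state, with inverse polynomial probability. An exponential lower bound needs a much smaller failure probability for pairs. We obtain it by first discarding atypical tables individually.

**Lemma 4.2 (Joint mixing).** *There are a constant $C_0$ and a set of tables of probability $1-o(1)$, called regular, such that independent tables satisfy*
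$$\Pr(\delta,\delta'\text{ are regular and do not mix jointly})\le\exp(-n/\log^{C_0}n).$$

*Proof outline.* Project the constants out of $P_\times^t$, and let $F$ be the squared Frobenius norm of what remains. Joint mixing holds if $F\le1/4$. Counting the graphs that two short walks can trace gives $\mathbb EF=\tilde O(1/n)$. A second count shows that, among typical tables, changing $n/\mathrm{polylog}(n)$ transitions barely changes $F$. The typical tables with large $F$ are thus far, in Hamming distance, from a set of probability $1/2$. Concentration of measure completes the proof. ∎

**Lemma 4.3 (Correlation of residuals).** *Suppose the tables of $D,D'$ mix jointly. Let $1\le i\le j\le L/k$, and let $v$ be the last $(j-1)k$ letters of $x$. Then*
$$\big|\mathbb E[(f-g_i)(f'-g'_j)\mid v]\big|\le2\epsilon_k .$$

### 4.1. Hardness under Adversarial Noise

By (3), the noise rate is governed by the size of the suffix bias. Since $\mathbb E_\theta(\nu\theta)^2=\|\nu\|_2^2$, we need to know how quickly a random word concentrates a distribution $\nu$ on states.

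**Lemma 4.4 (Rate of merging).** *There is a fixed power $R$ of $\log n$ such that w.h.p. the table satisfies the following, for every distribution $\nu$, every $T\ge1$, and $v$ uniform on $\Sigma^T$.*

1. *$\mathbb E_v\|\mathbf uM_v\|_2^2\le RT/n$.*
2. *If $1/n\le\beta\le1/R$ and $T\ge Rn\beta$, then $\Pr_v(\|\nu M_v\|_2^2\ge\beta)\ge1/2$.*
3. *If $T\ge R$, then $\|\nu P^T\|_2^2\le R/n$.*

The first part leads to our main lower bound. The other two are used in Section 5.

**Theorem 4.5 (Hardness of A-SuffixMask).** *There is a constant $C$ such that the following holds. Let $K=\min\{L,\eta^2n\}$, assume $K\ge\log^{C+1}n$, and let $N=\exp(K/\log^Cn)$. One can assign to each target an adversarial noise of rate $\eta$ and an oracle so that every learner of cost $N$ has advantage at most $1/N$ w.h.p.*

*Proof outline.* Use (2) with $m\approx\log_2n$ and $k=K/\mathrm{polylog}(n)$. By (3) and Lemma 4.4, the noise rate is at most $\eta$. Expand the correlation between two noisy targets over pairs of residuals. In each term, the weights are determined by the letters on which Lemma 4.3 conditions. The total correlation is therefore at most $2\epsilon_k$, and Lemmas 4.1 and 4.2 apply. ∎

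**Small noise.** For words of sufficiently large polylogarithmic length, the cost is already superpolynomial at $\eta=\mathrm{polylog}(n)/\sqrt n$.

**Agnostic learning.** Take $L\ge n$ and $\eta=1/\log n$. The target then has error $o(1)$, while learners of cost $\exp(n/\mathrm{polylog}(n))$ have error $1/2-o(1)$. Conversely, querying all $n^{An}2^n$ automata finds one with nearly optimal error. The SQ complexity of agnostically learning random automata is thus $\exp(\tilde\Theta(n))$.

### 4.2. Hardness under Massart Noise

A Massart adversary cannot concentrate its budget on rare suffixes. Here we need a tail bound for the bias.

**Lemma 4.6 (Tail of the suffix bias).** *If $1\le k\le\min\{L,(\eta^2n)^{1/3}/4\}$, then $\Pr_{D,x}(|g_1(x)|>\eta)\le2^{-k}$.*

**Theorem 4.7 (Hardness of M-SuffixMask).** *Theorem 4.5 holds for Massart noise of rate $\eta$, with $K=\min\{L,(\eta^2n)^{1/3}\}$.*

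## 5. Learning from Suffixes: Upper Bounds

A simple learner matches Theorem 4.5. It estimates the mean label of each suffix of length $\tilde O(\eta^2n)$ and predicts its sign. At that length, the bias exceeds what the adversary can cancel.

**Theorem 5.1 (Weak learning under adversarial noise).** *Let $n^{-1/2}\le\eta\le1/4$. There is a learner of cost $\exp(\tilde O(\min\{L,\eta^2n\}))$ that, w.h.p. over the target, has advantage at least $\eta$ for every adversarial noise of rate $\eta$ and every oracle.*

Under Massart noise, the learner can also trust rare suffixes. A *reset word* sends all states to a single state. Examples ending in a reset word followed by $w$ reveal the answer to a membership query on $w$ from that state.

**Theorem 5.2 (Learning under Massart noise).** *Fix $\eta<1/2$ and $\varepsilon>0$. There is a learner of cost $\exp(O(\sqrt n\log n))$ that, w.h.p. over the target, achieves $\Pr_x(h\ne f)\le\varepsilon$ for every Massart noise of rate $\eta$ and every oracle.*

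Both learners run in time polynomial in $n$, $L$ and their cost.

## 6. Related Work

**Learning random automata.** Trakhtenbrot & Barzdin (1973) reconstruct typical automata from the labels of all short words, and Theorem 5.2 uses their method. Freund et al. (1997) learn from the labels seen along a random walk. Angluin & Chen (2015) learn from uniform words whose final states are revealed. Cheng (2026) needs only one label per word, which is the noiseless case of our setting.

**SQ lower bounds.** Angluin et al. (2010) prove hardness for random automata under a designed input distribution. Giapitzakis et al. (2025) prove hardness for a family of permutation semiautomata over a polynomially large alphabet. They also obtain small correlations from the mixing of two machines on a common word. Using noise to cancel all detectable correlations is a known strategy, for agnostic learning (Dachman-Soled et al., 2015) and for Massart noise (Diakonikolas & Kane, 2022). The new ingredients here are the weights in (2) and the exponential bound in Lemma 4.2.

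**Walks on random automata.** Our counting of short walks follows Broder & Shamir (1987) and Friedman et al. (1998), who treat permutations. Quattropani & Sau (2022) show that two independent walks meet after about $n$ steps. Lemma 4.4 concerns walks driven by the same word. Estimates on such pairs and on preimage sizes also appear in Cheng (2026), and we do not claim estimates of this type as new.

## 7. Discussion and Future Work

We showed that the learnability of random automata rests on a signal of size about $n^{-1/2}$, and we determined the SQ cost of weak learning once that signal is masked. At a constant noise rate, this one family of targets separates noiseless, Massart and agnostic learning under the uniform distribution.

Two gaps remain. First, Theorem 5.1 gives only weak learning. For learning to small error, our lower bound is matched by exhaustive search when $\eta\ge1/\mathrm{polylog}(n)$ and $L\ge n$, but we have no matching algorithm for smaller rates. Second, we have not located the Massart exponent between $1/3$ and $1/2$.

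## Limitations

The lower bounds are unconditional, but they apply only to SQ learners. The alphabet size is fixed, and we have not optimized the logarithmic factors.

# Appendix

## A. Proofs

### A.1. Short walks in a random table

Consider $j$ walks, each specified by a start state and a word of length $s$. Their graph $G=(V,E)$ has the visited states as vertices and the used transitions as directed, lettered edges. Cycles, trees and components refer to the underlying undirected multigraph. The *shape* of $G$ is $G$ up to renaming the vertices that are not starts.

Reveal transitions as the walks use them, one walk after another. A newly revealed transition is a *collision* if it leads to a start or to an already visited state. With $r$ distinct starts, the number of collisions is
$$\chi=|E|-|V|+r=(\text{cycle rank})+r-(\text{number of components}).\tag{5}$$

**Lemma A.1.** *Fix the words, and let $\zeta=j^2(s+1)^2/n$.*

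*(a) For fixed starts and an integer $c\ge1$, $\Pr(\chi\ge c)\le\zeta^c$.*

*(b) For fixed starts, each possible shape with $\chi$ collisions has probability between $(1-\zeta)n^{-\chi}$ and $n^{-\chi}$.*

*(c) Let $j$ and $c\in\mathbb Z$ be constants, and let $s=\tilde O(1)$. The expected number of choices of starts for which $|V|-|E|\le c$ is $\tilde O(n^c)$.*

*(d) Let the starts be independent and uniform. Given the earlier walks, each walk visits one of their states with probability at most $j(s+1)^2/n$.*

*Proof.* (a) There are $js$ steps. Each is a collision with conditional probability at most $j(s+1)/n$. Take a union bound over sets of $c$ steps.

(b) The probability equals $(n-r)(n-r-1)\cdots(n-|V|+1)\,n^{-|E|}$, and $|V|\le j(s+1)$.

(c) There are $O(n^r)$ choices with $r$ distinct starts, which suffices when $r\le c$. Otherwise (5) requires $\chi\ge r-c$, and (a) applies.

(d) Until the walk reaches a state of an earlier walk, each of its $s+1$ positions is either freshly uniform or repeats one of its own positions. The earlier walks occupy at most $j(s+1)$ states. ∎

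**Lemma A.2.** *Let $w,w'$ have length $s$ and a longest common suffix of length $\kappa$.*

*(a) If $w\ne w'$ and $qw=qw'$, the graph of the two walks contains a cycle. If its cycle rank is one, it is a* lens*: two simple paths that share the longest common prefix of $w,w'$ and their last $i$ edges, for some $0\le i\le\kappa$, and are disjoint in between.*

*(b) If $q\ne q'$, $qw=q'w'$, and the graph is a tree, it is a* fork*: two simple paths that meet only in a terminal segment of $i$ edges. The possible values are exactly $0\le i\le\min\{\kappa,s-1\}$.*

*Proof.* (a) The non-collision edges form a tree directed away from $q$. In that tree distinct words reach distinct vertices, so there is a collision, and hence a cycle.

Suppose there is exactly one collision $e$, from $z'$ to $z$. A walk from $q$ is determined by its endpoint and its number of uses of $e$. Our two walks therefore use $e$ different numbers of times. They have the same length and endpoint, and tree edges increase the depth by one. It follows that $e$ also increases the depth by one.

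Thus one walk is a tree path, and the other uses $e$ exactly once. They coincide from $z$ onward. Before $z$ both are tree paths, so they share exactly their common prefix.

(b) Directed walks in a tree are simple. Two simple paths in a tree with a common endpoint meet in a terminal segment. Their letters agree on this segment, and it excludes the starts. Each such $i$ defines a consistent partial table. ∎

The cycle of a lens consists of two directed arcs. They leave a unique source vertex, which is the state reached on the longest common prefix.

For $w,w'\in\Sigma^t$, define the Frobenius inner products
$$a(w,w')=\langle M_w,M_{w'}\rangle_F=\#\{q:qw=qw'\},$$
$$b(w,w')=\langle JM_w,JM_{w'}\rangle_F=\tfrac1n\#\{(q,q'):qw=q'w'\}.$$
If $w\ne w'$, there are at most $\kappa+1$ lenses and exactly $\kappa+1$ forks, each with one collision. Lemma A.1(a,b) gives
$$\mathbb E_\delta a\le\kappa+1+\tilde O(1/n),\qquad\mathbb E_\delta b\ge\kappa+1-\tilde O(1/n).\tag{6}$$
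For independent uniform words, $\Pr(w=w')\le n^{-15}$. This case contributes a negligible amount to the averages below.

### A.2. Proof of Lemma 4.1 – From correlations to queries

Fix $\psi:\Sigma^L\to[-1,1]$, and let $s_D=\mathbb 1\{D\in\mathcal T\}\,\mathrm{sign}\langle\phi_D,\psi\rangle$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbb 1\{D\in\mathcal T\}|\langle\phi_D,\psi\rangle|\big]=\langle\mathbb E[s_D\phi_D],\psi\rangle\le\big(\mathbb E[s_Ds_{D'}\langle\phi_D,\phi_{D'}\rangle]\big)^{1/2}\le N^{-4}.$$
Hence $\Pr(D\in\mathcal T,\ |\langle\phi_D,\psi\rangle|>1/N)\le N^{-3}$.

Write each query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. The oracle answers $\mathbb E\psi_0$ whenever this is within the tolerance, and answers exactly otherwise.

Fix the learner's randomness, and consider the run in which every answer is $\mathbb E\psi_0$. It determines at most $N$ functions $\psi_1$ and an output $h$, all independent of $D$. With probability at least $1-o(1)-(N+1)N^{-3}$, each of them has correlation at most $1/N$ with $\phi_D$ in absolute value. On this event the run is the actual one, and $\mathrm{adv}(h)\le1/N$. ∎

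### A.3. Proof of Lemma 4.2 – Joint mixing

In this proof, inner products and norms of functions of $(w,w')$ are taken under the uniform distribution on $\Sigma^t\times\Sigma^t$.

**Step 1: a sufficient condition.** Let $\Pi=I-J\otimes J$. Since $P_\times^t=\mathbb E_w[M_w\otimes M'_w]$ and $\Pi$ is an orthogonal projection,
$$F(\delta,\delta'):=\|\Pi P_\times^t\|_F^2=\langle a,a'\rangle-\langle b,b'\rangle,\tag{7}$$
where $a',b'$ belong to $\delta'$. Independence and (6) give $\mathbb EF=\tilde O(1/n)$.

The matrix $P_\times$ preserves constants, so $\Pi P_\times^{jt}=(\Pi P_\times^t)^j$ for $j\ge1$. If $F\le1/4$ and $|h|\le1$, it follows that $\|\Pi P_\times^kh\|_2\le n2^{-\lfloor k/t\rfloor}$. Since $\alpha-\alpha'=(\alpha-\alpha')\Pi$, this implies (4).

**Step 2: loads on transitions.** For a set $S$ of transitions, define $a_S$ and $b_S$ like $a$ and $b$, counting only pairs of walks that use a transition in $S$. Write $a_e,b_e$ when $S=\{e\}$. We claim that
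$$\Lambda(\delta):=\sum_e\big(\langle a_e,a\rangle^2+\langle b_e,b\rangle^2\big)\quad\text{satisfies}\quad\mathbb E\Lambda=\tilde O(1/n).\tag{8}$$

Expand the first square using independent words $w,w',v,v'$. The sum over $e$ is at most $2t$ times the average number of tuples $(q_1,\dots,q_4)$ such that

- $q_iw=q_iw'$ for $i=1,2$, and $q_iv=q_iv'$ for $i=3,4$;
- the walks from $q_1$ and the walks from $q_3$ share an edge.

Call the words generic if $w,w'$ differ within their first third and within their last third, $v\ne v'$, and the middle third of $w$ occurs in neither $v$ nor $v'$. Non-generic words have probability $O(tA^{-t/3})=\tilde O(n^{-5})$, so they contribute $\tilde O(1/n)$.

For generic words, every component of the graph of the eight walks contains a cycle, by Lemma A.2(a). Suppose the component of $q_1$ and $q_3$ had cycle rank one. Their walks would then form two lenses with the same cycle. The middle third of $w$ is spelled by a directed path in this cycle. That path lies within one arc of the second lens, so the middle third occurs in $v$ or $v'$, a contradiction. Hence $|V|-|E|\le-1$, and Lemma A.1(c) bounds the expected number of tuples by $\tilde O(1/n)$.

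The second square has eight starts and a factor $n^{-4}$. The walks meet in four pairs, and two of these pairs share an edge. There are at most three components, so $|V|-|E|\le3$. Lemma A.1(c) again gives $\tilde O(1/n)$, which proves (8).

Choose a fixed power $R_0$ of $\log n$ such that $\Lambda\le R_0/n$ w.h.p., and call such tables *spread*. Call $\delta$ *regular* if it is spread and $\mathbb E_{\delta'}F(\delta,\delta')\le1/32$. By Markov's inequality, a table is regular w.h.p.

**Step 3: continuity.** We have $a_S\le\min\{a,\sum_{e\in S}a_e\}$. For a spread table, Cauchy–Schwarz gives
$$\|a_S\|^2\le\sum_{e\in S}\langle a_e,a\rangle\le(|S|R_0/n)^{1/2}.$$
Taking all $An$ transitions yields $\|a\|\le(AR_0)^{1/4}$. The same bounds hold for $b$.

Let $\delta_1,\delta_2$ be spread tables that differ only on $S$. Walks that avoid $S$ are the same in both, so $a^{(1)}-a^{(2)}=a^{(1)}_S-a^{(2)}_S$, and likewise for $b$. By (7), every spread $\delta$ satisfies
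$$|F(\delta,\delta_1)-F(\delta,\delta_2)|\le4\,(AR_0^2|S|/n)^{1/4}.$$
This is at most $1/8$ when $|S|\le d:=n/(2^{20}AR_0^2)$.

**Step 4: concentration.** We use the blowing-up inequality (Marton, 1986): in a product of $r$ finite probability spaces, two sets $U,U'$ at Hamming distance at least $d$ satisfy $\Pr(U)\Pr(U')\le e^{-d^2/r}$.

Fix a regular $\delta$. Let $U$ be the set of spread $\delta'$ with $F\le1/8$, and let $U'$ be the set of spread $\delta'$ with $F>1/4$. Markov's inequality gives $\Pr(U)\ge3/4-o(1)\ge1/2$. By Step 3, the two sets are at distance greater than $d$. Therefore
$$\Pr(U')\le2e^{-d^2/(An)}\le\exp(-n/\log^{C_0}n)$$
for a suitable $C_0$. Step 1 completes the proof. ∎

### A.4. Proof of Lemma 4.3 – Correlation of residuals

Write $x=x_0x_1v$ with $|x_1|=k$, and fix $v$. Both $f$ and $g_i$ have the form $\nu M_{x_1}h$, where $h\in[-1,1]^n$ is fixed and the distribution $\nu$ depends only on $x_0$:

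- For $f$, take the point mass at $q_0x_0$ and $h=M_v\theta$.
- For $g_j$, take $\nu=\mathbf u$ and the same $h$.
- For $g_i$ with $i<j$, take a constant $h$, since $g_i$ is determined by $v$.

In the second automaton, $f'$ and $g'_j$ have this form with the same vector $h'=M'_v\theta'$.

Let $\psi\in\{f,g_i\}$. Since $x_0$ and $x_1$ are independent, both $\mathbb E[\psi f'\mid v]$ and $\mathbb E[\psi g'_j\mid v]$ have the form $\alpha P_\times^k(h\otimes h')$. Only the distribution $\alpha$ differs between them, so by (4) they differ by at most $\epsilon_k$. Add the bounds for the two choices of $\psi$. ∎

### A.5. Proof of Lemma 4.4 – Rate of merging

Let $\Omega$ be the set of ordered pairs of distinct states. Let $\tau$ be the time at which a pair merges while reading a common random word. Given the table, let $\mu_s=\Pr(\tau\le s)$ for a uniform pair in $\Omega$.

**Step 1: short times.** Let $1\le s=\tilde O(1)$. Counting $s$ forks gives $\mathbb E\mu_s\ge s/n-\tilde O(n^{-2})$.

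For $\mathbb E\mu_s^2$, take two independent pairs with independent words, and suppose both merge. With four distinct starts, (5) gives $\chi\ge2$, with equality only for two disjoint forks. There are $s^2$ such shapes. Three distinct starts occur with probability $O(1/n)$ and require $\chi\ge2$. Two distinct starts occur with probability $O(n^{-2})$ and require $\chi\ge1$.

Hence $\mathbb E\mu_s^2\le s^2/n^2+\tilde O(n^{-3})$. By Chebyshev's inequality, w.h.p.
$$\mu_s=(1+o(1))\,s/n.\tag{9}$$

**Step 2: the pair chain has nearly rank one.** Let $B$ be the substochastic matrix on $\Omega$ that describes $t$ steps of a pair, killed when it merges. Let $\pi$ be the average of its rows, and let $Z=B-\mathbf 1\pi$. Then $\|Z\|_F^2=\|B\|_F^2-|\Omega|\|\pi\|_2^2$, where
$$\|B\|_F^2=\sum_{(p,q)\in\Omega}\Pr_{w,w'}(pw=pw'\ne qw=qw'),$$
$$|\Omega|\|\pi\|_2^2=\frac1{|\Omega|}\sum_{(p,q),(p',q')\in\Omega}\Pr_{w,w'}(pw=p'w'\ne qw=q'w').$$

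Fix $w\ne w'$, and consider the first event with $\chi\le2$. If the graph were connected, its cycle rank would be at most one. The lenses from $p$ and $q$ would then have the same cycle, and hence the same source. So $p$ and $q$ would merge on the common prefix, contradicting $pw\ne qw$.

The graph therefore consists of two disjoint lenses. Over the table, the first event has probability at most $(\kappa+1)^2n^{-2}+\tilde O(n^{-3})$. For four distinct starts, counting pairs of disjoint forks shows that the second event has probability at least $(\kappa+1)^2n^{-2}-\tilde O(n^{-3})$.

The leading terms cancel, so $\mathbb E\|Z\|_F^2=\tilde O(1/n)$. Also $\mathbb E\|\pi\|_2^2\le\mathbb E\|B\|_F^2/|\Omega|=\tilde O(n^{-2})$. Thus w.h.p. $\|Z\|_F=\tilde O(n^{-1/2})$ and $\|\pi\|_2=\tilde O(1/n)$.

For any distribution $\alpha$ on $\Omega$,
$$\alpha B^3=(\alpha B^2\mathbf 1)\,\pi+(\alpha B\mathbf 1)\,\pi Z+\pi Z^2+\alpha Z^3.$$
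Consequently, for a fixed power $R_1$ of $\log n$ and all $\alpha$,
$$\|\alpha B^3-{\Pr}_\alpha(\tau>2t)\,\pi\|_2\le R_1n^{-3/2}.$$

Set $\ell=\lceil R_1^2\rceil t$ and $h(p,q)=\Pr_{(p,q)}(\tau\le\ell)$. By (9), $\pi h=\mu_{t+\ell}-\mu_t=(1+o(1))\ell/n$, and $\|h\|_2^2\le|\Omega|\mu_\ell\le2n\ell$. Since $R_1\sqrt{2\ell}=o(\ell)$, we obtain, uniformly in $\alpha$,
$${\Pr}_\alpha(3t<\tau\le3t+\ell)=\alpha B^3h=\frac\ell n\big({\Pr}_\alpha(\tau>2t)+o(1)\big).\tag{10}$$

**Step 3: part 1.** Apply (10) and the Markov property at times $0,\ell,2\ell,\dots$. This gives $\mu_T\le\mu_{3t}+\lceil T/\ell\rceil\,2\ell/n=\tilde O(T/n)$ for all $T\ge1$. Part 1 follows from $\mathbb E_v\|\mathbf uM_v\|_2^2\le1/n+\mu_T$.

**Step 4: part 2.** Put $s=3t+\ell$, $j=s+\lceil2\log_An\rceil$ and $\Delta=Aj(s+1)^2$. We first show that w.h.p. no word of length $s$ sends more than $\Delta$ states to a single state.

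Fix a word. By Lemma A.1(d), $j$ independent uniform states all reach the same endpoint with probability at most $(j(s+1)^2/n)^{j-1}$. If some preimage has size at least $\Delta$, this probability, given the table, is at least $(\Delta/n)^j$. Such a preimage therefore exists with probability at most $nA^{-j}\le A^{-s}/n$. Take a union bound over the words.

Now apply independent blocks of $s$ letters to $\nu$. Let $W_i$ be the squared Euclidean norm after $i$ blocks. It is the probability that two independent samples from $\nu$ coincide by then, so it never decreases as letters are added. The preimage bound and Cauchy–Schwarz give $W_{i+1}\le\Delta W_i$.

If $W_i\le1/(2\Delta)$, two independent samples from the current distribution are still distinct after the next block with probability at least $1/2$. Apply (10) to their law conditioned on being distinct. This gives
$$\mathbb E[W_{i+1}-W_i\mid\text{first }i\text{ blocks}]\ge\ell/(3n)\ge1/n.$$

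Let $1/n\le\beta\le1/(2\Delta)$, and let $i^*$ be the first index with $W_i\ge\beta$. We may assume $i^*>0$. The process stopped at $i^*$ is at most $\Delta\beta$, so the drift bound gives $\mathbb Ei^*\le n\Delta\beta$. By Markov's inequality, $i^*\le2n\Delta\beta$ with probability at least $1/2$. Part 2 follows for $R\ge2s\Delta$.

**Step 5: part 3.** By (6),
$$\mathbb E\|(I-J)P^t\|_F^2=\mathbb E[a-b]=\tilde O(1/n).\tag{11}$$
By Lemma A.1(c), $\mathbb E\|\mathbf uP^t\|_2^2=\mathbb Eb/n=\tilde O(1/n)$. Thus w.h.p. every row of $P^t$ has squared norm $\tilde O(1/n)$. For $T\ge t$, the vector $\nu P^T$ is a mixture of these rows.

Finally, choose $R$ large enough for all three parts. ∎

### A.6. Proof of Theorem 4.5 – Hardness of A-SuffixMask

Set
$$m=\lceil\log_2n\rceil,\qquad k=\left\lfloor\min\left\{\frac Lm,\ \frac{\eta^2n}{16R\log^2n}\right\}\right\rfloor .$$
For large $C$, the assumption on $K$ gives $k\ge1$ and $k=\tilde\Omega(K)$. For a table satisfying Lemma 4.4,
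$$\mathbb E_{\theta,x}\sum_{j\le m}2^{-j}|g_j|\le\sum_{j\ge1}2^{-j}\sqrt{Rjk/n}\le2\sqrt{Rk/n}\le\frac{\eta}{2\log n}.$$
By Markov's inequality over $\theta$ and by (3), the noise rate is w.h.p. at most $1/(2n)+\eta/2\le\eta$.

Let $\mathcal T$ be the set of targets for which this holds and whose table is regular. Use $\phi^{\mathrm A}$ on $\mathcal T$, and use no noise elsewhere.

Suppose $D,D'\in\mathcal T$ mix jointly. Then
$$\langle\phi_D,\phi_{D'}\rangle=\sum_{i,j\le m}\mathbb E\big[c_ic'_j\,(f-g_i)(f'-g'_j)\big].$$
For $i\le j$, the product $c_ic'_j\le2^{-i-j}$ is determined by the last $(j-1)k$ letters. Lemma 4.3 bounds the absolute value of this term by $2^{-i-j}\cdot2\epsilon_k$. The case $i>j$ is symmetric, so $|\langle\phi_D,\phi_{D'}\rangle|\le2\epsilon_k$.

By Lemma 4.2, the expectation in Lemma 4.1 is at most
$$4n\,2^{-\lfloor k/t\rfloor}+\exp(-n/\log^{C_0}n).$$
We have $k/t=\tilde\Omega(K)$ and $\log^{C+1}n\le K\le n$. For large $C$, the display is therefore at most $\exp(-8K/\log^Cn)=N^{-8}$. Since $N\ge n$, Lemma 4.1 applies. ∎

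### A.7. Proof of Lemma 4.6 and Theorem 4.7 – Hardness of M-SuffixMask

Fix a suffix $v$ of length $k$. For independent uniform states $q_1,\dots,q_{2k}$,
$$\mathbb E_Dg_1^{2k}=\mathbb E\prod_{i\le2k}\theta(q_iv).$$
The expectation over $\theta$ vanishes unless every endpoint occurs an even number of times. In that case at least $k$ walks meet an earlier walk. By Lemma A.1(d),
$$\mathbb E_Dg_1^{2k}\le\binom{2k}{k}\left(\frac{2k(k+1)^2}{n}\right)^k\le\left(\frac{32k^3}{n}\right)^k\le\left(\frac{\eta^2}{2}\right)^k.$$
Markov's inequality proves Lemma 4.6.

For the theorem, use (1) with $k=\lfloor\min\{L,(\eta^2n)^{1/3}/4\}\rfloor$. Let $\mathcal T$ be the set of targets with regular tables. Note that $|g_1-\bar g|\le\mathbb 1\{|g_1|>\eta\}$. For jointly mixing targets, Lemma 4.3 with $i=j=1$ gives
$$|\langle\phi_D,\phi_{D'}\rangle|\le2\epsilon_k+2\Pr_x(|g_1|>\eta)+2\Pr_x(|g'_1|>\eta).$$
The expectation in Lemma 4.1 is thus at most $2\epsilon_k+4\cdot2^{-k}+\exp(-n/\log^{C_0}n)$. As in Appendix A.6, this is at most $N^{-8}$ for large $C$. ∎

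### A.8. Proof of Theorem 5.1 – Weak learning under adversarial noise

For $T\le L$, let $v$ be the last $T$ letters of $x$, and put $\Gamma_T=\mathbb E_v|\mathbb E[f\mid v]|$. The learner estimates each $\mathbb E[y\mid v]$ to within $\eta/2$ and predicts the sign of the estimate. This takes $A^T$ queries of tolerance $A^{-T}\eta/2$. Since $\mathbb E|y-f|\le2\eta$,
$$\mathrm{adv}(h)\ge\mathbb E_v|\mathbb E[y\mid v]|-\eta\ge\Gamma_T-3\eta.$$
It is therefore enough to have $\Gamma_T\ge4\eta$. Set $\beta=R\eta^2\log n$ and $T=\lceil Rn\beta\rceil=\tilde O(\eta^2n)$.

**Case $T>L$.** Use whole words, for which $\Gamma_L=1\ge4\eta$.

**Case $T\le L$ and $\beta>1/R$.** Both $L$ and $\eta^2n$ are $\tilde\Omega(n)$. Instead of using suffixes, estimate the advantage of every $n$-state automaton to within $\eta/2$ and output the best. Its advantage is at least $1-3\eta\ge\eta$.

**Case $T\le L$ and $\beta\le1/R$.** Fix a table satisfying Lemma 4.4. Let $\nu$ be the law of the state after $L-T$ letters, so that $\Gamma_T=\mathbb E_v|\nu M_v\theta|$. Khintchine's inequality states that $\mathbb E_\theta|z\theta|\ge\|z\|_2/\sqrt3$ for every row vector $z$. With part 2 of Lemma 4.4, it gives $\mathbb E_\theta\Gamma_T\ge\sqrt\beta/4$.

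Flipping $\theta(q)$ changes $\Gamma_T$ by at most $2(\nu P^T)(q)$. The Efron–Stein inequality and part 3 of Lemma 4.4 give
$$\mathrm{Var}_\theta\,\Gamma_T\le\|\nu P^T\|_2^2\le R/n\le\beta/\log n.$$
By Chebyshev's inequality, w.h.p. $\Gamma_T\ge\sqrt\beta/8\ge4\eta$.

In all three cases the cost is $\exp(\tilde O(\min\{L,\eta^2n\}))$. ∎

### A.9. Proof of Theorem 5.2 – Learning under Massart noise

Let $d=\lceil\log^3n\rceil$. The following four facts hold w.h.p.

1. *There is a reset word of a prescribed length $\ell_0=O(\sqrt n\log n)$.* Chapuy & Perarnau (2022) prove this length bound for uniformly random tables on two letters. For $A>2$, restrict to two letters. Shorter reset words can be padded.

2. *Whenever one state is reachable from another, it is reachable within $d$ steps.* Addario-Berry et al. (2015, Theorem 1.1) prove that the largest finite distance is $O(\log n)$.

3. *Two states that give the same label on all words of length at most $d$ do so on all words.* For states $p,q$, let $\sim_j$ be the equivalence relation generated by the pairs $(pw,qw)$ with $|w|\le j$. If $\sim_j$ equals $\sim_{j+1}$ for some $j<d$, it is preserved by every letter, and the claim holds for $p,q$. Otherwise $\sim_d$ has at most $n-d$ classes, and $\theta$ is constant on each of them with probability at most $2^{-d}$. Take a union bound over $p,q$.

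4. *The rows of $P^d$ are within total variation distance $o(1)$ of one another.* By (11), $\|(I-J)P^t\|_F\le1/2$. Argue as in Step 1 of Appendix A.3.

If $f$ is constant on a set of words, the conditional mean of $y$ on that set has the sign of $f$ and magnitude at least $1-2\eta$. If $L\le\ell_0+2d+1$, the learner can therefore recover $f$ word by word. Assume from now on that $L$ is larger.

Let $u$ be a reset word of length $\ell_0$ with image $z$, and let $\mathcal C$ be the set of states reachable from $z$. On words ending in $uw$, the function $f$ equals $\theta(zw)$. One query per suffix thus recovers $\theta(zw)$ for all $|w|\le2d+1$.

For $|w|\le d+1$, form the signature $(\theta(zwv))_{|v|\le d}$. By facts 2 and 3, the distinct signatures correspond exactly to the classes of equivalent states in $\mathcal C$, and each has a representative with $|w|\le d$. Appending a letter to a representative gives the transitions. This recovers an automaton with at most $n$ states that reproduces the behavior of every state in $\mathcal C$.

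The learner does not know $u$. It runs this construction for every $u\in\Sigma^{\ell_0}$ and discards results that are not automata with at most $n$ states. Allowing every start state gives at most $nA^{\ell_0}$ candidates.

For each prefix $x_0\in\Sigma^d$ and each candidate, the learner estimates the correlation with $y$, conditional on $x_0$, of the candidate run on the rest of the word. It uses accuracy $(1-2\eta)\varepsilon/2$ and keeps the best candidate for each prefix.

If $q_0x_0\in\mathcal C$, some candidate equals $f$ on all words with prefix $x_0$. Under Massart noise,
$$\mathbb E[y(f-h)\mid x_0]\ge2(1-2\eta)\Pr(h\ne f\mid x_0),$$
so the selected candidate has conditional error at most $\varepsilon/2$. The walk from $z$ never leaves $\mathcal C$, so fact 4 gives $\Pr(q_0x_0\notin\mathcal C)=o(1)$. The total error is at most $\varepsilon$.

The number of queries and the inverse tolerances are all $\exp(O(\ell_0+d))=\exp(O(\sqrt n\log n))$. ∎
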